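# The Exact Price of Minority Arms: Minimax First-Order Regret for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order regret bound depends on the loss $L$ of the best expert instead of the horizon $T$. For contextual bandits with $K$ arms and $N$ experts, Allen-Zhu, Bubeck and Li obtained the bound $O(\sqrt{KL\log(NT)}+K\log(NT))$. We determine the minimax value of this problem up to a factor $1+o(1)$ as $N/K\to\infty$, uniformly in $K$ and $L$. When $L\gg K\ln(N/K)$ and $L/K=(N/K)^\beta$, the value is $\sqrt{\max\{4-\beta,2\}\,(K-1)L\ln(N/K)}$. The leading constant therefore decreases from $2$ to $\sqrt2$ as $L$ grows. For every $K$, we also characterize the pairs $(C_1,C_2)$ for which a total loss of $C_1L+C_2\ln N$ can be guaranteed.

## 1 Introduction

In the contextual bandit problem, a player chooses among $K\ge2$ arms with the help of a set $E$ of $N\ge2$ experts. Write $\Delta_K$ and $\Delta_E$ for the probability simplices over arms and experts. Round $t=1,\dots,T$ goes as follows.

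- Each expert $e$ announces advice $\xi_t^e\in\Delta_K$.
- The player picks $p_t\in\Delta_K$, and the adversary picks $\ell_t\in[0,1]^K$.
- The player draws $a_t\sim p_t$, pays $\ell_t(a_t)$, and sees no other loss.

Advice and losses may be random and may depend on the past. Define
$$L_T=\mathbb E\sum_{t}\ell_t(a_t),\qquad L_T^*=\min_{e\in E}\mathbb E\sum_t\langle\xi_t^e,\ell_t\rangle,\qquad R_T=L_T-L_T^*.$$
The best possible first-order guarantee is
$$\mathcal R(K,N,L)=\sup_T\ \inf_{\text{player}}\ \sup_{\text{adversary}:\ L_T^*\le L}R_T .$$

Exp4 [ACFS02] has regret $O(\sqrt{KT\ln N})$. Kale [Kal14] improved $\ln N$ to $\ln(N/K)$, which is the optimal order [CIM25]. Answering a question of [AKLLS17], Allen-Zhu, Bubeck and Li [ABL18] proved that their algorithm MYGA has $R_T=O(\sqrt{KL\log(NT)}+K\log(NT))$ whenever $L_T^*\le L$. Later first-order results concern feedback graphs [ZZLM26] and oracle-efficient learning from i.i.d. data [Mar27]. Optimal mistake bounds are known up to constant factors when exactly one arm is correct [FHMM24], and sharply for ordinary bandits with a lossless arm [NHW19].

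With full information, even the optimal constants in first-order bounds are known [FS97, Vov98]. We obtain a result of this precision for contextual bandits. For $\gamma\in(0,1/K)$ let
$$\theta=\ln\frac1{1-\gamma},\qquad \eta=\ln\frac{1-(K-1)\gamma}{1-K\gamma},\qquad c=\frac\eta\theta-1,\tag{1.1}$$
and for $h>0$ let
$$\rho_K(L,h)=\inf_{0<\gamma<1/K}\Big\{cL+\frac h\theta\Big\}.$$
This function lies between $2\sqrt{(K-1)Lh}+(K-1)h$ and $2\sqrt{(K-1)Lh}+Kh$ (Lemma 3.2). Write $\ln_+x=\max\{\ln x,0\}$ and set
$$D=K+\sqrt{KL},\qquad n=\ln\frac NK,\qquad n_1=\ln_+\frac ND,\qquad H=\frac{n+n_1}2 .$$

**Theorem 1.1.** *There are universal constants $C,n_0$ such that for all $K\ge2$, $L\ge0$ and $N$ with $n\ge n_0$,*
$$\left|\frac{\mathcal R(K,N,L)}{\rho_K(L,H)}-1\right|\le C\sqrt{\frac{\ln n}{n}} .$$
*Moreover, for every $N$ one has $\mathcal R(K,N,L)=O(\sqrt{KLB_0}+KB_0)$, where $B_0=1+\ln_+(N/K)$.*

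For example, as $N/K\to\infty$,
$$\mathcal R(K,N,L)\sim\begin{cases}\ln(N/K)\big/\ln\frac K{K-1},&\text{if }L=0,\\[4pt] \sqrt{\max\{4-\beta,2\}\,(K-1)L\ln(N/K)},&\text{if }\frac{L}{Kn}\to\infty,\ \text{where }\beta=\frac{\ln(L/K)}{\ln(N/K)}.\end{cases}$$
For bounds that are linear in $L_T^*$ and $\ln N$, there is no error term.

**Theorem 1.2.** *For every $\gamma\in(0,1/K)$, the entropic version of Algorithm 1 satisfies*
$$L_T\le\frac{\eta L_T^*+\ln N}{\theta}.$$
*In particular, if $L_T^*\le L$, a suitable $\gamma$ gives $R_T\le2\sqrt{(K-1)L\ln N}+K\ln N$.*

*Conversely, fix $K$. If $L_T\le C_1L_T^*+C_2\ln N$ can be guaranteed for all $N$ and $T$, then $C_1\ge\eta/\theta$ and $C_2\ge1/\theta$ for some $\gamma$.*

We use the same notion of regret as [ABL18], and the algorithm is likewise tuned using $L$. The lower bound uses a long horizon and, like that of [CIM25], an adaptive adversary. We do not determine the constant against oblivious adversaries.

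## 2 Algorithm Description

### 2.1 Shrinkage

MYGA, following [AAGO06], discards arms whose weight is below a threshold. We subtract some weight from every arm instead, and then no auxiliary experts are needed.

**Definition 2.1.** Let $\zeta\in\Delta_K$. Its *logarithmic shrinkage* with parameter $\gamma$ is
$$q(i)=\eta\Big/\ln\frac{\zeta(i)}{\zeta(i)-\gamma}\quad\text{if }\zeta(i)>\gamma,\qquad q(i)=0\quad\text{otherwise}.$$
Its *linear shrinkage* with parameter $\nu'>0$ is $q(i)=\big((1+K\nu')\zeta(i)-\nu'\big)_+$.

**Example 2.2.** Take $K=2$ and $\gamma=0.1$. Logarithmic shrinkage followed by normalization sends $(0.9,0.1)$ to $(1,0)$, and $(0.8,0.2)$ to about $(0.84,0.16)$.

Shrinkage makes the gain in a potential proportional to the player's own loss. This design principle comes from exploration by optimization [LS20], and it appears in [ZZLM26], whose unsmoothed fixed-point equation for the bandit graph is solved by a soft threshold. Marinov [Mar27] also downweights unlikely arms smoothly. Our contribution is to identify the optimal shrinkage and regularizer and to prove the matching lower bound.

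### 2.2 Informal description

We weight the experts by follow-the-regularized-leader, in one of two versions.

- The **entropic version** has parameter $\gamma$. It uses $F(w)=\frac1\eta\sum_ew(e)\ln w(e)$ and logarithmic shrinkage. A round takes $O(NK)$ operations.
- The **graded version** has parameters $0<\delta\le1/24$ and $0<\nu\le\delta^2$. It uses linear shrinkage with $\nu'=(1+5\delta)\nu$, and $F(w)=\sum_ef(w(e))$, where $f(0)=f'(1)=0$ and $f''=1/\sigma$ with
$$\sigma(x)=x\big(\nu+\min\{\nu,\delta^2x\}+\delta\nu Kx\big).\tag{2.1}$$

Here is the intuition for (2.1). At learning rate $\nu$, an arm of weight about $\nu$ must give up all its weight, while a much heavier arm gives up only about $\nu/2$. An expert of weight much larger than $\nu$ makes its arm heavy, so it can afford twice the learning rate. This is the middle term. The last term produces $\ln(N/K)$ in place of $\ln N$, as polynomial potentials do in [AB09, Kal14].

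> **Algorithm 1.** Set $Y_1=0\in\mathbb R^E$. For $t=1,\dots,T$:
> 1. Compute $w_t=\arg\min_{w\in\Delta_E}\{\langle w,Y_t\rangle+F(w)\}$ and $\zeta_t=\sum_ew_t(e)\xi_t^e$.
> 2. Let $q_t$ be the shrinkage of $\zeta_t$, and draw $a_t$ from $p_t=q_t/\|q_t\|_1$.
> 3. Set $Y_{t+1}(e)=Y_t(e)+\xi_t^e(a_t)\,\ell_t(a_t)/p_t(a_t)$ for every $e$.

## 3 Preliminaries

Let $\Phi(Y)=\min_{w\in\Delta_E}\{\langle w,Y\rangle+F(w)\}$, and define
$$G_{t,i}(y)=\Phi\big(Y_t+y\,(\xi_t^e(i))_{e\in E}\big)-\Phi(Y_t).$$
The first lemma reduces both upper bounds to a condition on a single arm.

**Lemma 3.1.** *Let $\lambda>0$. Suppose that always $\|q_t\|_1\ge1$, and that $G_{t,i}(1/q_t(i))\ge\lambda$ whenever $q_t(i)>0$. Then $\lambda L_T\le L_T^*+\max F-\min F$.*

*Proof.* The function $G_{t,i}$ is concave, nondecreasing and zero at the origin. Since $p_t\le q_t$,
$$\Phi(Y_{t+1})-\Phi(Y_t)=G_{t,a_t}\Big(\frac{\ell_t(a_t)}{p_t(a_t)}\Big)\ge\lambda\ell_t(a_t).$$
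Summing gives $\lambda\sum_t\ell_t(a_t)\le Y_{T+1}(e)+\max F-\min F$ for each $e$. Finally, $\mathbb EY_{T+1}(e)\le\mathbb E\sum_t\langle\xi_t^e,\ell_t\rangle$, since the estimator is unbiased on the support of $p_t$ and zero elsewhere. ∎

We will use the function
$$\chi(x)=\frac1{1-\exp(-x)}-\frac1x=\frac12+\sum_{j\ge1}\frac{2x}{x^2+4\pi^2j^2},\qquad x>0.$$
It increases from $1/2$ to $1$, because $\chi'(x)=x^{-2}-(2\sinh(x/2))^{-2}>0$. The series shows that $\chi(x)\le\frac12+\frac x{12}$.

**Lemma 3.2.** *Let $h>0$.*

*(a) One has $(K-1)h\le\rho_K(L,h)-2\sqrt{(K-1)Lh}\le Kh$. Also $\rho_K(0,h)=h/\ln\frac K{K-1}$, and $\rho_K(L,h)\le\rho_K(L,h')\le\frac{h'}h\rho_K(L,h)$ for $h'\ge h$.*

*(b) The continuous map $\gamma\mapsto c$ tends to $0$ as $\gamma\to0$, and to $\infty$ as $\gamma\to1/K$.*

*(c) If $L>0$, then $b=\rho_K(L,h)/L$ satisfies $b-\ln(1+b)\le2(K-1)h/L$.*

*Proof.* As $\gamma$ increases over $(0,1/K)$, the value $\eta$ increases over $(0,\infty)$, and $\theta<\eta$. By (1.1),
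$$\Gamma:=\frac1\theta-\frac1\eta=K-1+\chi(\eta)-\chi(\theta)\in\Big[K-1,\ K-1+\min\Big\{\frac12,\frac\eta{12}\Big\}\Big].$$
Since $c=\Gamma\eta$, part (b) follows.

For (a), write $cL+h/\theta=\Gamma\eta L+h/\eta+\Gamma h$. The lower bound is AM–GM. The choice $\eta^2=h/((K-1)L)$ gives at most $2\sqrt{(K-1)Lh}+\frac h{12}+(K-\frac12)h$. If $L=0$, the choice $\eta=2$ gives at most $Kh$. The other claims follow from the definition and $c\ge0$.

For (c), put $x=\ln(1+b)$ and choose $\eta=x/(2(K-1))$. Since $\chi$ is increasing and at least $1/2$,
$$\frac1\theta\le\frac1\eta+K-1+\chi(x)-\frac12\le\frac1\eta+2(K-1)\chi(x)=2(K-1)\frac{1+b}b .$$
Substituting into $(1+b)L\le(\eta L+h)/\theta$ gives $bL\le xL+2(K-1)h$. ∎

## 4 Proof of the Entropic Case

We start with the first half of Theorem 1.2, whose proof also suggests the hard instance.

**Lemma 4.1.** *The entropic version satisfies the hypotheses of Lemma 3.1 with $\lambda=\theta/\eta$.*

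*Proof.* Drop the index $t$. Let $g(y)=1/\ln(1+\gamma/y)$, with $g(0)=0$. The function $g$ is increasing and $g(y)/y$ is decreasing, so $g$ is subadditive. Hence
$$\|q\|_1=\eta\sum_ig\big((\zeta(i)-\gamma)_+\big)\ge\eta\, g(1-K\gamma)=1.\tag{4.1}$$
By convexity of the exponential,
$$G_i(y)=-\frac1\eta\ln\sum_ew(e)\exp(-\eta y\xi^e(i))\ge-\frac1\eta\ln\Big(1-\zeta(i)\big(1-\exp(-\eta y)\big)\Big).$$
At $y=1/q(i)$, the right side is $-\frac1\eta\ln(1-\gamma)=\theta/\eta$. ∎

Since $\max F-\min F=(\ln N)/\eta$, we obtain $\theta L_T\le\eta L_T^*+\ln N$. Therefore
$$\mathcal R(K,N,L)\le\rho_K(L,\ln N),\tag{4.2}$$
and the choice of $\eta$ in Lemma 3.2(a) gives the stated regret bound.

Equality holds in (4.1) at $\zeta=(1-(K-1)\gamma,\gamma,\dots,\gamma)$, where $K-1$ minority arms sit exactly at the threshold. An adversary can form such a split while all experts have weight well below $\gamma\approx1/D$. This is the origin of $n_1$ in Theorem 1.1.

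## 5 Proof of Theorem 1.1: Upper Bound

### 5.1 Useful properties

**Lemma 5.1.** *For the graded version, $\max F-\min F\le B/\nu$, where*
$$B=\tfrac12\ln_+(N\nu)+\tfrac12\ln_+(N/K)+\tfrac32\ln(1/\delta)+2 .$$

*Proof.* By convexity, symmetry and $\sigma(x)\ge\nu x$,
$$\max F-\min F=f(1)-Nf(1/N)=\int_0^1\!\!\int_{u/N}^u\frac{dx}{\sigma(x)}\,du\le\frac1\nu+\int_{1/N}^1\frac{dx}{\sigma(x)} .$$
With $\omega_1=\nu/\delta^2$ and $\omega_2=1/(\delta K)$, formula (2.1) gives
$$\frac\nu{\sigma(x)}\le\frac{\mathbf 1\{x\le\omega_1\}}{2x}+\frac{\mathbf 1\{x\le\omega_2\}}{2x}+\frac{\omega_2\mathbf 1\{x>\omega_2\}}{x^2}.$$
Integrating proves the claim. ∎

**Lemma 5.2.** *The graded version satisfies the hypotheses of Lemma 3.1 with $1/\lambda=1+\kappa\nu$, where $\kappa=K-1+10\delta K$.*

*Proof.* Before positive parts are taken, the coordinates of $q_t$ sum to $1$. Thus $\|q_t\|_1\ge1$.

Fix $t,i$ with $q:=q_t(i)>0$. Write $\zeta=\zeta_t(i)$, $x_e=\xi_t^e(i)$ and $G=G_{t,i}$. Then
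$$q=\zeta/\lambda-d,\qquad\text{where } d=\nu(1-\zeta)+5\delta\nu(1+K\zeta).$$

Let $w=w^y$ be the minimizer defining $\Phi(Y_t+yx)$. It is interior because $f'(0+)=-\infty$, and it is $C^1$ in $y$ by the implicit function theorem. Put $z(y)=G'(y)=\langle w^y,x\rangle$, so that $z(0)=\zeta$.

Differentiating the optimality conditions gives $\frac{d}{dy}w(e)=-\sigma(w(e))(x_e-\bar x)$, where $\bar x$ is the mean of $x$ under the weights $\sigma(w(e))$. Hence
$$0\le-z'=\sum_e\sigma(w(e))(x_e-\bar x)^2\le\sum_e\sigma(w(e))(x_e-z)^2 .$$
We have $\sum_ew(e)(x_e-z)^2\le z(1-z)$ and $\sum_ew(e)^2(x_e-z)^2\le\sum_ew(e)^2(x_e^2+z^2)\le2z^2$. Consequently
$$-z'\le z\,k(z),\qquad k(z)=\nu(1-z)+\min\{\nu(1-z),2\delta^2z\}+2\delta\nu Kz.\tag{5.1}$$

Suppose for contradiction that $G(1/q)<\lambda$. If $k_0>0$ bounds $k(z(y))$ on $[0,1/q]$, then $z(y)\ge\zeta\exp(-k_0y)$ there, and
$$G(1/q)\ge\frac{\zeta}{k_0}\big(1-\exp(-k_0/q)\big)=\frac\zeta{q+k_0\chi(k_0/q)} .$$
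It therefore suffices to find such a $k_0$ with $k_0\chi(k_0/q)\le d$.

*Light arms: $\zeta\le\nu/\delta$.* Take $k_0=\nu(1+2\delta)+2\delta\nu K\zeta$. Since $\zeta\le\delta$, we have $k_0\le d$. This is enough because $\chi\le1$.

*Heavy arms: $\zeta>\nu/\delta$.* Here $\lambda\nu\le\delta\zeta$ and $\lambda\nu K\le K/\kappa\le2$. The number $\bar k=2\nu+2\delta\nu K\zeta$ bounds $k(z(y))$, and
$$\lambda\bar k\le6\delta\zeta,\qquad \lambda d\le12\delta\zeta\le\zeta/2 .$$
Integrating (5.1) gives $\zeta-z(y)\le\bar kG(y)\le6\delta\zeta$ on $[0,1/q]$. Using $K\ge2$, we may thus take
$$k_0=\min\{\bar k,\ 2\nu(1-\zeta)+8\delta\nu K\zeta\}.$$
Since $q\ge\zeta/(2\lambda)$, we have $k_0/q\le12\delta$, and so
$$k_0\chi(k_0/q)\le\frac{k_0}2+\delta\bar k\le\nu(1-\zeta)+2\delta\nu+(4+2\delta)\delta\nu K\zeta\le d.\qquad∎$$

### 5.2 Choosing the parameters

Lemmas 3.1, 5.1 and 5.2 show that the graded version satisfies
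$$R_T\le\kappa\nu L+B/\nu+\kappa B.\tag{5.2}$$
Taking $\delta=1/24$ and $\nu=\min\{\delta^2/K,\sqrt{B_0/(KL)}\}$ gives $B=O(B_0)$. This proves the last sentence of Theorem 1.1.

Now let $n\ge n_0$ and $\rho=\rho_K(L,H)$. Note that $n/2\le H\le n$ and $H\ge\ln N-\ln D$.

If $D<n^3$, then (4.2) and Lemma 3.2(a) give $\mathcal R\le(1+3(\ln n)/H)\rho$.

If $D\ge n^3$, take $\delta=1/n$ and $\nu=\sqrt{H/((K-1)(L+K))}$. Then $\nu\le2\sqrt n/D\le\delta^2$. Also $B\le H+O(\ln n)$ and $\kappa\le(1+20/n)(K-1)$. By (5.2) and Lemma 3.2(a),
$$\mathcal R\le\Big(1+O\Big(\frac{\ln n}n\Big)\Big)\Big(2\sqrt{(K-1)(L+K)H}+(K-1)H\Big)\le\Big(1+O\Big(\frac{\ln n}n\Big)\Big)\big(\rho+2K\sqrt H\big).$$
Since $\rho\ge(K-1)H$, this is $(1+O(n^{-1/2}))\rho$. The upper bound follows.

## 6 Proof of Theorem 1.1: Lower Bound

Throughout this section,
$$\rho=\rho_K(L,H),\qquad\delta=\sqrt{(\ln n)/n},\qquad s=12\delta n,\qquad\varepsilon=L/T .$$
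We take $n_0$ large enough that $\delta\le1/32$ and $\exp(5\delta n)\ge3\delta^{-4}$. The horizon $T$ is sufficiently large in terms of $K,N,L$ only.

The adversary plants one good expert. While the player gathers its first $n_1$ nats of information, the adversary uses the minority split of Section 4. For the next $n-n_1$ nats it uses a uniform split, under which we charge half as much for information. The threshold $\gamma$ is adjusted during play, so that neither early nor late exploration helps.

### 6.1 Templates for one round

A *template* is a triple $(z,u,v)$ with $z\in\Delta_K$ and $u,v\in[0,1]^K$. The planted expert recommends arm $i$ with probability $z(i)$. That arm has mean loss $u(i)$ if the planted expert recommends it, and $v(i)$ otherwise.

Let $\psi(x,m)=x\ln(x/m)-x+m\ge0$. The mean loss, regret and information of arm $i$ are
$$m(i)=z(i)u(i)+(1-z(i))v(i),\qquad r(i)=m(i)-\varepsilon,$$
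$$I(i)=z(i)\psi(u(i),m(i))+(1-z(i))\psi(v(i),m(i)).$$

**Lemma 6.1.** *For each $j\in\{1,2\}$ and $\phi\in[\delta,1]$ there is a template with $\langle z,u\rangle=\varepsilon$ such that, for every arm $i$:*

*(a) $z(i)\ge\delta/D$ if $j=1$, and $z(i)=1/K$ if $j=2$;*

*(b) $m(i)>0$, $\ u(i)\le v(i)\le\min\{2m(i),T^{-1/2}\}$, and $m(i)-u(i)\le2r(i)$;*

*(c) $\displaystyle r(i)\ge(1-\delta)\rho\Big(\frac\phi T+(1-\phi)\frac{I(i)}{jH}\Big)$.*

*Proof.* *Case $L=0$.* Take $z$ uniform, $u=0$ and $v=T^{-1/2}$. Then $r(i)=m(i)=(1-1/K)T^{-1/2}$. This equals $\rho I(i)/H$, and it exceeds $\rho/T$ for large $T$. All claims follow.

*Case $L>0$, $j=1$.* By Lemma 3.2(b), choose $\gamma$ with $cL=\phi\rho$. It is bounded away from $1/K$, uniformly in $\phi$ and $T$. The definition of $\rho$ gives
$$c\varepsilon=\phi\rho/T,\qquad1/\theta\ge(1-\phi)\rho/H.\tag{6.1}$$
Take $z=(1-(K-1)\gamma,\gamma,\dots,\gamma)$ and
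$$u(1)=\frac\varepsilon{z(1)},\quad v(1)=\frac\varepsilon{1-K\gamma},\qquad u(i)=0,\quad v(i)=T^{-1/2}\quad(i\ge2).$$
Every arm has $v(i)/m(i)=\exp(\theta)\le2$, and $u(1)/m(1)=\exp(\theta-\eta)$. Thus $I(1)=\varepsilon(\theta-\eta)+\theta r(1)$, that is,
$$r(1)=\frac{(K-1)\gamma\varepsilon}{1-K\gamma}=c\varepsilon+\frac{I(1)}\theta.\tag{6.2}$$
For $i\ge2$ we have $I(i)/\theta=m(i)\ge T^{-1/2}/2$, whereas $\varepsilon$ and $c\varepsilon$ are $O(1/T)$. Hence $r(i)\ge(1-\delta)(c\varepsilon+I(i)/\theta)$ for large $T$. Together with (6.1), this proves (c).

Part (b) holds for large $T$, using $u(1)\ge\varepsilon$ for the first arm. For (a), equation (6.2) implies $c\le K\gamma/(1-K\gamma)$. Also $c\ge\delta\rho/L\ge\delta\sqrt{K/L}$. Hence $1/\gamma\le K+K/c\le D/\delta$, and $z(1)>\gamma$.

*Case $L>0$, $j=2$.* Let $b=\rho/L$. Take $z$ uniform, $u=\varepsilon$ and $v=(1+\frac{bK}{K-1})\varepsilon$. Then $m(i)=(1+b)\varepsilon$ and $r(i)=\rho/T$, and (a) and (b) hold. As a function of $b$, the quantity $I(i)/\varepsilon$ vanishes at $0$ and has derivative
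$$\ln\Big(1+\frac b{(K-1)(1+b)}\Big)\le\frac b{(K-1)(1+b)} .$$
So $I(i)\le\varepsilon\,(b-\ln(1+b))/(K-1)\le2H/T$ by Lemma 3.2(c). This gives (c). ∎

Part (b) also implies $I(i)\le m(i)\ln2\le T^{-1/2}$.

### 6.2 The adversary

Fix any player. We define an adversary $\mathbb P_e$ for each $e\in E$, and a reference adversary $\mathbb Q$. All of them maintain the same functions of the observed history:

- the total information $\mathcal I_t$, starting at $0$;
- two clocks, $x_t=(t-1)/T$ and $y_t$, starting at $0$;
- weights $\Lambda_t(e)$, starting at $1$, with average $S_t=\frac1N\sum_e\Lambda_t(e)$.

Let $\tau$ be the first $t$ such that $t=T+1$, or $\mathcal I_t\ge n-s$, or $S_t<\delta$. From round $\tau$ on, all losses are zero. A round $t<\tau$ has four steps.

**Template.** Put $j_t=1$ if $\mathcal I_t<n_1-s$, and $j_t=2$ otherwise. Put $\phi_t=\varphi(x_t-y_t)$, where $\varphi(x)=\min\{1,\max\{\delta,x/\delta\}\}$. Let $(z,u,v)$ be the template of Lemma 6.1 for $(j_t,\phi_t)$, and let $z_{\min}=\min_iz(i)$.

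**Advice.** Let $\pi\propto\Lambda_t$ and $\tilde\pi\propto\Lambda_t^{1+\delta}$ be probability vectors on $E$. Using fresh randomness, draw $A_t:E\to[K]$ such that each $A_t(e)$ has law $z$ and, surely, for every $i$,
$$|\pi(A_t^{-1}(i))-z(i)|\le\delta z_{\min},\qquad|\tilde\pi(A_t^{-1}(i))-z(i)|\le\delta z_{\min}.\tag{6.3}$$
Section 7 constructs such a map. Expert $e$ recommends arm $A_t(e)$. Note that $z_{\min}\le\min\{z(i),1-z(i)\}$.

**Losses.** Let $\mu^e(i)=u(i)$ if $A_t(e)=i$, and $\mu^e(i)=v(i)$ otherwise. Losses are independent Bernoulli variables. Under $\mathbb Q$ their means are $m(i)$. Under $\mathbb P_e$ their means are $\mu^e(i)$ if $\Lambda_t(e)>0$, and zero otherwise.

**Update.** Write $r_t=r(a_t)$ and $I_t=I(a_t)$. Set $\mathcal I_{t+1}=\mathcal I_t+I_t$ and $y_{t+1}=y_t+I_t/(j_tH)$. Let $X_t(e)$ be the likelihood ratio of the observation $\ell_t(a_t)$ under $\mathrm{Ber}(\mu^e(a_t))$ against $\mathrm{Ber}(m(a_t))$. Set
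$$\Lambda'_{t+1}(e)=\Lambda_t(e)X_t(e),\qquad\Lambda_{t+1}(e)=\Lambda'_{t+1}(e)\,\mathbf 1\{\Lambda'_{t+1}(e)\le\exp(\mathcal I_{t+1}+s/2)\}.\tag{6.4}$$

Under $\mathbb P_e$, the conditional expected loss of expert $e$ is $\varepsilon$ when $t<\tau$ and $\Lambda_t(e)>0$, and zero otherwise. Hence $L_T^*\le L$ under each $\mathbb P_e$. Also $\mathcal I_\tau\le n$ and $y_\tau\le2$, because $I_t\le T^{-1/2}$.

### 6.3 Bounding the regret and the surviving mass

The choice of $\phi_t$ treats time and information as two resources with changing prices, as in bandits with knapsacks [BKS13]. Exhausting either resource costs about $\rho$.

**Lemma 6.2.** *If $S_\tau\ge\delta$, then $\sum_{t<\tau}r_t\ge(1-28\delta)\rho$.*

*Proof.* Either $x_\tau=1$ or $\mathcal I_\tau\ge n-s$. In the second case, the rounds with $j_t=1$ contribute at least $n_1-s$ to $\mathcal I_\tau$, so $2Hy_\tau\ge(n-s)+(n_1-s)$. In both cases,
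$$\max\{x_\tau,y_\tau\}\ge1-s/H\ge1-24\delta .$$

Let $\Psi(x)=\int_0^x\varphi$ and $U_t=y_t+\Psi(x_t-y_t)$, so that $U_1=0$. We have $\Psi(x)\ge x-\delta$ for $x\ge0$, and $\Psi(x)=\delta x$ for $x\le0$. Therefore
$$U_\tau\ge(1-\delta)\max\{x_\tau,y_\tau\}-\delta\ge1-26\delta .$$
Write $\iota_t=y_{t+1}-y_t\le T^{-1/2}$. Since $\varphi$ is $1/\delta$-Lipschitz,
$$U_{t+1}-U_t\le\frac{\phi_t}T+(1-\phi_t)\iota_t+\frac{(1/T-\iota_t)^2}{2\delta}.$$
The last terms sum to at most $(x_\tau+y_\tau)/(2\delta\sqrt T)\le\delta$. Lemma 6.1(c) now gives $\sum_{t<\tau}r_t\ge(1-\delta)(1-27\delta)\rho$. ∎

Next we show that the truncation (6.4) removes little mass. We use a moment of order slightly above one, as in strong converses for channel coding [Ari73].

**Lemma 6.3.** $\mathbb E_{\mathbb Q}S_\tau\ge1-\delta$.

*Proof.* Work under $\mathbb Q$. For $t<\tau$, condition on the past, on $A_t$, and on $a_t=i$. By Lemma 6.1(b), $X_t(e)\in[0,2]$, and its mean is $1$.

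We need two elementary inequalities:
$$x^{1+\delta}\le1+(1+\delta)(x-1)+\delta(1+\delta)2^\delta(x\ln x-x+1)\qquad(0\le x\le2),$$
$$\mathrm{KL}\big(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(m)\big)\le\psi(\mu,m)/(1-\delta)\qquad(\mu,m\le\delta).$$
In each, the two sides agree to first order, at $x=1$ and at $\mu=m$ respectively. Comparing second derivatives proves the inequality. Together they give
$$\mathbb EX_t(e)^{1+\delta}\le1+\frac{\delta(1+\delta)2^\delta}{1-\delta}\,\psi(\mu^e(i),m(i)).$$
By (6.3), $\sum_e\tilde\pi(e)\psi(\mu^e(i),m(i))\le(1+\delta)I_t$. Since $(1+\delta)^22^\delta/(1-\delta)\le1+5\delta$,
$$\sum_e\tilde\pi(e)\,\mathbb EX_t(e)^{1+\delta}\le\exp\big(\delta(1+5\delta)I_t\big).\tag{6.5}$$

Define
$$Z_t=\exp\big(-\delta(1+5\delta)\mathcal I_t\big)\,\frac1N\sum_e\Lambda_t(e)^{1+\delta},$$
and define $Z'_t$ and $S'_t$ by replacing $\Lambda_t$ with $\Lambda'_t$. By (6.5), the conditional mean of $Z'_{t+1}$ is at most $Z_t$. Telescoping gives $\mathbb E\sum_{t<\tau}(Z'_{t+1}-Z_{t+1})\le Z_1=1$.

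Every weight removed in (6.4) exceeds $\exp(\mathcal I_{t+1}+s/2)$, and $\mathcal I_{t+1}\le n$. Hence
$$Z'_{t+1}-Z_{t+1}\ge\exp(\delta s/2-5\delta^2n)\,(S'_{t+1}-S_{t+1})=n\,(S'_{t+1}-S_{t+1}).$$
Finally, $S'_{t+1}$ has conditional mean $S_t$, so
$$1-\mathbb ES_\tau=\mathbb E\sum_{t<\tau}(S'_{t+1}-S_{t+1})\le1/n\le\delta.\qquad∎$$

### 6.4 Putting everything together

Consider the observed history through the choice of $a_t$. On the event $\{t<\tau,\ \Lambda_t(e)>0\}$, the density of $\mathbb P_e$ with respect to $\mathbb Q$ is $\Lambda_t(e)$. Indeed, advice and actions have the same conditional laws under both measures. The regret against expert $e$ under $\mathbb P_e$ is therefore
$$R^e=\mathbb E_{\mathbb Q}\sum_{t<\tau}\Lambda_t(e)\big(\mu^e(a_t)-\varepsilon\big).$$
By (6.3) and Lemma 6.1(b), every arm $i$ satisfies
$$\sum_e\pi(e)\mu^e(i)-\varepsilon\ge r(i)-\delta(1-z(i))(v(i)-u(i))=r(i)-\delta(m(i)-u(i))\ge(1-2\delta)r(i).$$
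Given the history through $a_t$, with $t<\tau$, the $\mathbb Q$-mean of $S_\tau$ is at most $S_t$. Since $r_t\ge0$, Lemmas 6.2 and 6.3 yield
$$\begin{aligned}\frac1N\sum_eR^e&\ge(1-2\delta)\,\mathbb E_{\mathbb Q}\sum_{t<\tau}S_tr_t\ \ge\ (1-2\delta)\,\mathbb E_{\mathbb Q}\Big[S_\tau\sum_{t<\tau}r_t\Big]\\&\ge(1-2\delta)(1-28\delta)\,\rho\,\big(\mathbb E_{\mathbb Q}S_\tau-\delta\big)\ \ge\ (1-32\delta)\rho .\end{aligned}$$
Thus some $\mathbb P_e$ has $L_T^*\le L$ and $R_T\ge(1-32\delta)\rho$. Together with the construction of $A_t$ in Section 7, this proves Theorem 1.1.

*Proof of the converse in Theorem 1.2.* Losses identically equal to $1$ force $C_1\ge1$. Fix $h>0$, take $L=(\ln N)/h$, and let $N\to\infty$. Then $H/L\to h$. By Theorem 1.1 and the homogeneity of $\rho_K$,
$$C_1+C_2h\ge1+\rho_K(1,h)=\inf_\gamma\frac{\eta+h}\theta\qquad\text{for all }h>0.\tag{6.6}$$
Since $\rho_K(1,h)\ge2\sqrt h$, small $h$ forces $C_1>1$. By Lemma 3.2(b), choose $\gamma_0$ whose values $\eta_0,\theta_0$ satisfy $\eta_0/\theta_0=C_1$.

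The derivative
$$\frac{d\eta}{d\theta}=\frac{1-\gamma}{(1-(K-1)\gamma)(1-K\gamma)}$$
is strictly increasing. So $\eta$ is a strictly convex function of $\theta$ that vanishes at $0$. Its tangent at $\theta_0$ thus has intercept $-h_0$ for some $h_0>0$. For $h=h_0$, the infimum in (6.6) is attained at $\gamma_0$, which gives $C_2\ge1/\theta_0$. ∎

## 7 Algorithmic Process to Find $A_t$

It remains to produce advice satisfying (6.3). We use a general rounding lemma.

**Lemma 7.1.** *Let $\pi,\tilde\pi\in\Delta_E$ have all entries at most $\omega$, and let $z\in\Delta_K$. There is a random map $A:E\to[K]$ such that each $A(e)$ has law $z$ and, surely, for every $i$,*
$$|\pi(A^{-1}(i))-z(i)|\le\omega,\qquad|\tilde\pi(A^{-1}(i))-z(i)|\le3\omega .$$

We first check that the lemma applies in each round $t<\tau$. By (6.4), $\Lambda_t(e)\le\exp(\mathcal I_t+s/2)\le\exp(n)$. If $j_t=1$, then $n_1>0$, and this gives $\Lambda_t(e)\le\exp(-s/2)N/D$. If $j_t=2$, it gives $\Lambda_t(e)\le\exp(-s/2)N/K$. In both cases, Lemma 6.1(a) implies
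$$\Lambda_t(e)\le\exp(-6\delta n)\,Nz_{\min}/\delta .$$
Also $\sum_e\Lambda_t(e)\ge N\delta$, and $\sum_e\Lambda_t(e)^{1+\delta}\ge N\delta^2$ by Jensen's inequality. All entries of $\pi$ and $\tilde\pi$ are therefore at most
$$\exp(-5\delta n)\,z_{\min}/\delta^3\le\delta z_{\min}/3 ,$$
and Lemma 7.1 gives (6.3).

**Intuition for Lemma 7.1.** We order the experts so that the two measures accumulate at the same pace, which is the one-dimensional Steinitz rearrangement. We then cut this order by systematic sampling.

*Proof of Lemma 7.1.* The numbers $\tilde\pi(e)-\pi(e)$ lie in $[-\omega,\omega]$ and sum to zero. Order them greedily: append a nonpositive term when the partial sum is nonnegative, and a positive term otherwise. Such a term always remains, and all partial sums lie in $[-\omega,\omega]$.

In this order, tile a circle of circumference $1$ with half-open segments of lengths $\pi(e)$. Cut the same circle into half-open arcs of lengths $z(1),\dots,z(K)$, and rotate the arcs together by a uniformly random amount. Let $A(e)$ be the arc containing the left endpoint of the segment of $e$. Then $A(e)$ has law $z$.

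The segments assigned to an arc tile the set obtained by moving each end of that arc forward to the next segment endpoint. Each end moves by at most $\omega$, which proves the first bound. The experts assigned to an arc are cyclically consecutive. The sum of $\tilde\pi-\pi$ over them is thus a difference of two partial sums, of absolute value at most $2\omega$. This proves the second bound. ∎

## References

[AAGO06] C. Allenberg, P. Auer, L. Györfi, G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT 2006.

[AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[ABL18] Z. Allen-Zhu, S. Bubeck, Y. Li. Make the minority great again: first-order regret bound for contextual bandits. ICML 2018.

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

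[AKLLS17] A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo, R. Schapire. Open problem: first-order regret bounds for contextual bandits. COLT 2017.

[Ari73] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. IEEE Trans. Inf. Theory, 1973.

[BKS13] A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. FOCS 2013.

[CIM25] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

[FHMM24] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.

[FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci., 1997.

[Kal14] S. Kale. Multiarmed bandits with limited expert advice. COLT 2014.

[LS20] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT 2020.

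[Mar27] T. V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.

[NHW19] A. Nakamura, D. Helmbold, M. Warmuth. Mistake bounds on the noise-free multi-armed bandit game. Inf. Comput., 2019.

[Vov98] V. Vovk. A game of prediction with expert advice. J. Comput. Syst. Sci., 1998.

[ZZLM26] M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861.
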